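# Sharp $L^2$-stability of the Crank–Nicolson scheme for multi-dimensional Riesz space fractional diffusion equations with time-dependent coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the Crank–Nicolson scheme with fourth-order fractional centered differences for $r(\boldsymbol x,t)\,\partial_tu=\sum_iK_i\,\partial^{\alpha_i}u/\partial|x_i|^{\alpha_i}+f$, $1<\alpha_i<2$, on a box is stable in the discrete $L^2$-norm. Consider the coefficients with $0<\check r\le r\le\hat r$ that are $\beta$-Hölder in $t$ and $\gamma_i$-Hölder in $x_i$. The scheme is unconditionally stable for all of them if and only if $\beta=1$ or $\gamma_i\ge\alpha_i/2$ for every $i$. Otherwise it is unstable for a fixed continuous coefficient arbitrarily close to a constant, although every amplification matrix has spectral radius below one. For $\gamma_i=\nu\alpha_i/2$ with $\nu\le1$ and $\max\{\beta,\nu\}>0$, we find the worst-case stability constant on every mesh, up to constant factors. A damped first step restores stability with respect to the initial data whenever $r$ is Hölder continuous in $t$ or in $\boldsymbol x$. For merely bounded $r$, it limits the growth in $n$ steps to $Cn^{q^2/2}$, where $q=(\sqrt{\hat r}-\sqrt{\check r})/(\sqrt{\hat r}+\sqrt{\check r})$. This follows from an explicit matrix inequality whose exponent is optimal for general symmetric positive definite matrices.

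**Keywords:** Riesz space fractional diffusion equations; Time-dependent coefficients; Crank–Nicolson method; Unconditional stability; Parametric resonance; Damped start

## 1. Introduction

Space fractional diffusion equations lead to stiff, dense systems. They are usually integrated implicitly, so that the time step can be chosen independently of the spatial grid, and the Crank–Nicolson (CN) method is a standard choice. This freedom rests on unconditional stability.

We consider the Riesz space fractional diffusion equation
$$
r(\boldsymbol x,t)\frac{\partial u}{\partial t}=\sum_{i=1}^dK_i\frac{\partial^{\alpha_i}u}{\partial|x_i|^{\alpha_i}}+f,\qquad \boldsymbol x\in\Omega=\prod_{i=1}^d(\check a_i,\hat a_i),\quad 0<t\le1,\tag{1.1}
$$
with homogeneous Dirichlet conditions and given initial data. Here $1<\alpha_i<2$, $K_i>0$, and $\check r\le r\le\hat r$ for fixed numbers $0<\check r<\hat r$.

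CN schemes for (1.1) were developed by Zhang et al. [3] and She et al. [4]. Huang, Qu, Hon and Lei [1] combined the CN method with the fourth-order fractional centered difference (4FCD) formula of Ding and Li [2]. They proved an error estimate and constructed an optimal preconditioner. They also stated that this CN-4FCD scheme is unconditionally stable in the discrete $L^2$-norm [1, Theorem 2.1 and Remark 1]. Their proof shows that each amplification matrix
$$
G_m=(D_m+T)^{-1}(D_m-T)
$$
has spectral radius below one, where $D_m$ samples $r$ at step $m$ and $T$ is the scaled stiffness matrix. When $r$ depends on both $\boldsymbol x$ and $t$, these matrices are in general neither normal nor commuting, so their spectra do not control their products. We ask how large these products can be.

The existing theory does not answer this question. The energy identity in [1] shows that $G_m$ contracts the norm defined by $T$, which gives only the $L^2$ bound $C\max_ih_i^{-\alpha_i/2}$. The classical argument with time-dependent norms gives a bound that is exponential in the variation of $r$ in time; see González and Palencia [5] for abstract results under bounded variation. The same authors proved stability for operators that are only Hölder continuous in time [6]. That theorem requires a strongly $A(\theta)$-stable method, and so excludes CN. Damped starting steps for CN with rough *data* go back to Luskin and Rannacher [7] and Rannacher [8]. We know of no earlier determination of the regularity that CN needs from the *coefficient*.

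To state our results, fix $L>0$ and $\beta,\nu\in[0,1]$. Let $\mathcal C(\beta,\nu)$ be the class of functions $r:\bar\Omega\times[0,1]\to[\check r,\hat r]$ such that
$$
|r(\boldsymbol x,t)-r(\boldsymbol x,t')|\le L|t-t'|^\beta,\qquad
|r(\boldsymbol x,t)-r(\boldsymbol x',t)|\le L\sum_i|x_i-x_i'|^{\nu\alpha_i/2}.\tag{1.2}
$$
A zero exponent means that the corresponding condition is dropped. For a mesh with steps $\Delta t=1/M$ and $h_1,\dots,h_d$, put
$$
\rho=\Delta t\max_ih_i^{-\alpha_i},\qquad N=\min\{M,\rho\},\qquad
\mathcal E=N\min\Big\{\Delta t^\beta,\Big(\frac{\Delta t}N\Big)^{\nu/2}\Big\}.\tag{1.3}
$$
Our contributions are as follows.

- If $\max\{\beta,\nu\}>0$ or $\rho\ge M$, the worst $L^2$ stability constant over $\mathcal C(\beta,\nu)$ is comparable to $1+\mathcal E$ (Theorem 4.3). Thus the whole class is unconditionally stable exactly when $\beta=1$ or $\nu=1$. In particular, the Hölder theory of [6] does not extend to CN.

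- Along any sequence of meshes on which $\mathcal E$ is unbounded, one fixed continuous coefficient in the class makes the scheme unstable (Theorem 4.4). Hence the $L^2$ stability statement of [1] needs an additional hypothesis. The error estimate and the preconditioner analysis of [1] are not affected.

- For arbitrary symmetric positive definite (SPD) matrices $T$ and $D_m$, with $\check rI\le D_m\le\hat rI$, the stability constant is at most *linear* in $M\max_m\|D_{m+1}-D_m\|$ (Theorem 4.1). The classical bound is exponential in this quantity.

- In the same generality, the growth in the norm $\|(I+T)u\|$ is at most $Cn^{q^2/2}$, and this exponent is optimal (Theorems 3.1 and 3.2). A damped first step transfers this bound to the $L^2$-norm. It removes the growth altogether when $r$ is square-Dini continuous in $t$ or Hölder continuous in $\boldsymbol x$ (Corollary 3.2).

The instability is a resonance. CN multiplies stiff modes by nearly $-1$, and a coefficient that alternates from step to step converts this oscillation into a steady source for the smooth modes. Resonances caused by varying *step sizes* are known for oscillatory problems [10]. Coefficients built from oscillating blocks on disjoint time intervals, as in Theorem 4.4, were used by Niebel [9] to disprove an endpoint maximal regularity property of the continuous divergence-form equation.

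Section 2 introduces the scheme and its stability constants. Section 3 treats the norm $\|(I+T)u\|$, and Section 4 the discrete $L^2$-norm. Section 5 gives examples, and Section 6 concludes.

## 2. Fully-Discrete Scheme and Stability Constants

Let $h_i=(\hat a_i-\check a_i)/(n_i+1)$, and let $\boldsymbol x_J$ be the interior grid points. The 4FCD matrix $S_i$ is the Toeplitz matrix of order $n_i$ generated by
$$
\varsigma_i(\theta)=\Big(1+\frac{\alpha_i}6\sin^2\frac\theta2\Big)\Big|2\sin\frac\theta2\Big|^{\alpha_i}.
$$
Define the SPD matrices
$$
A=\sum_{i=1}^dK_ih_i^{-\alpha_i}\,I\otimes\cdots\otimes S_i\otimes\cdots\otimes I,\qquad T=\frac{\Delta t}2A,\qquad D_m=\operatorname{diag}\big(r(\boldsymbol x_J,t_{m+1/2})\big),
$$
where $t_s=s\Delta t$. With $f^m=\Delta t\,f(\cdot,t_{m+1/2})$, the CN-4FCD scheme of [1] reads
$$
D_m(u^{m+1}-u^m)+T(u^{m+1}+u^m)=f^m,\qquad 0\le m<M.\tag{2.1}
$$

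We use the Euclidean norm $\|\cdot\|$. It is a multiple of the discrete $L^2$-norm, so the induced matrix norms coincide. We write $\|v\|_B^2=\langle Bv,v\rangle$ and $[X,Y]=XY-YX$. The positive constants $c,C$ may depend on $\Omega,\alpha_i,K_i,\check r,\hat r,L,\beta,\nu$, but not on the mesh or on the particular coefficient.

A statement marked **(SPD)** holds for any SPD matrix $T$ and any symmetric matrices $D_m$ with $\check rI\le D_m\le\hat rI$. Its constants depend only on $\check r$ and $\hat r$, unless stated otherwise.

Extend grid functions by zero to $\mathbb Z^d$, and set
$$
c_{ik}=h_i^{-\alpha_i}|k|^{-1-\alpha_i},\qquad [v]^2=\sum_i\sum_{k\ne0}c_{ik}\sum_{J\in\mathbb Z^d}|v_{J+ke_i}-v_J|^2.
$$

**Lemma 2.1.** *The only nonzero off-diagonal entries of $A$ are $A_{J,J+ke_i}$, and $|A_{J,J+ke_i}|\le Cc_{ik}$. Moreover,*
$$
c[v]\le\|v\|_A\le C[v],\qquad \|T\|\le C\rho,\qquad\lambda_{\min}(T)\le C\Delta t.
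$$

*Proof.* The Fourier coefficients of $|2\sin(\theta/2)|^\alpha$ are
$$
g_k=\frac{(-1)^k\Gamma(\alpha+1)}{\Gamma(\alpha/2-k+1)\Gamma(\alpha/2+k+1)}=O(|k|^{-1-\alpha}).
$$
For $\alpha=\alpha_i$, those of $\varsigma_i$ are $g_k+\frac\alpha{24}(2g_k-g_{k-1}-g_{k+1})$. This bounds the entries. By Parseval's identity,
$$
\|v\|_A^2=\sum_iK_ih_i^{-\alpha_i}\int_{[-\pi,\pi]^d}\varsigma_i(\theta_i)|\hat v(\theta)|^2\frac{d\theta}{(2\pi)^d},\tag{2.2}
$$
which gives $\|T\|\le C\rho$. On $[-\pi,\pi]$, both $\varsigma_i(\theta)$ and $\sum_{k\ne0}|k|^{-1-\alpha_i}\sin^2(k\theta/2)$ are comparable to $|\theta|^{\alpha_i}$; for the sum, split at $|k|=\pi/|\theta|$. Hence $\|v\|_A$ and $[v]$ are comparable.

Finally, let $z$ be the normalized vector $(\sin\frac{\pi j}{n_i+1})_j$. Jensen's inequality gives
$$
\langle S_iz,z\rangle\le\frac43\Big(\sum_{j\in\mathbb Z}|z_{j+1}-z_j|^2\Big)^{\alpha_i/2}\le\frac43\Big(\frac\pi{n_i+1}\Big)^{\alpha_i}.
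$$
Testing $A$ with the tensor product of these vectors yields $\lambda_{\min}(A)\le C$. ∎

Write $\Phi_{n,k}=G_{n-1}\cdots G_k$ and $\Psi_{k,n}=G_k\cdots G_{n-1}$, with empty products equal to $I$. For $1\le p\le M$, the $L^2$ stability constants are
$$
\mathcal S_p=\max\{\|\Phi_{n,k}\|:0\le k\le n\le M,\ n-k\le p\},\qquad\mathcal S=\mathcal S_M.
$$
The scheme is *unconditionally $L^2$-stable* for a coefficient $r$ if $\mathcal S$ is bounded over all meshes.

We also need a second constant. Let $\mathcal R_p\ge1$ be the least number such that
$$
\|(I+T)Xv\|^2+(n-k)\|Xv\|_T^2\le\mathcal R_p^2\,\|(I+T)v\|^2\tag{2.3}
$$
for all $v$, all $n-k\le p$, and both $X=\Phi_{n,k}$ and $X=\Psi_{k,n}$.

For a solution of (2.1), put $w^m=u^m+u^{m+1}$ and $y^m=u^m-u^{m+1}$. If $f=0$, then
$$
D_my^m=Tw^m,\qquad w^m=2(D_m+T)^{-1}D_mu^m,\qquad y^m=2(D_m+T)^{-1}Tu^m.\tag{2.4}
$$
Since $(I+T)(D_m+T)^{-1}=I+(I-D_m)(D_m+T)^{-1}$, we have
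$$
\|(I+T)(D_m+T)^{-1}\|\le C,\qquad\text{and for }f=0,\quad\|(I+T)w^m\|\le C\|u^m\|.\tag{2.5}
$$
The matrix $TG_m=T-2T(D_m+T)^{-1}T$ is symmetric. Therefore
$$
T\Phi_{n,k}=\Psi_{k,n}^{\top}T.\tag{2.6}
$$

The first part of the next lemma is the energy argument of [1, Theorem 2.2].

**Lemma 2.2 (SPD).** *(i) If $u^0=0$, then $\sum_{m<n}\|y^m\|^2\le\check r^{-2}\sum_{m<n}\|f^m\|^2$, and*
$$
\|u^n\|\le\sum_{m<n}\|y^m\|\le\check r^{-1}\sqrt n\,\Big(\sum_{m<n}\|f^m\|^2\Big)^{1/2}.
$$
*(ii) If $f=0$, then $\sum_{m<n}\|y^m\|^2\le Cn\|u^0\|^2$.*

*Proof.* Taking the inner product of (2.1) with $-y^m$ gives
$$
\|y^m\|_{D_m}^2+\|u^{m+1}\|_T^2-\|u^m\|_T^2=-\langle f^m,y^m\rangle.\tag{2.7}
$$
Summation and the Cauchy–Schwarz inequality prove (i). For (ii), let $v^m=((I+T)^{-1}(I-T))^mu^0$, so that $\|v^m\|\le\|u^0\|$. The difference $u^m-v^m$ solves (2.1) with zero initial value and right-hand side $(D_m-I)(v^m-v^{m+1})$. Now apply (i). ∎

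**Lemma 2.3 (SPD).** *If $f=0$, $k\le n<M$ and $n-k\le p$, then*
$$
\|y^n\|\le C\mathcal R_p\|u^k\|,\qquad\|y^n\|\le\frac{C\mathcal R_p^2}{n-k+1}\|(I+T)u^k\|.
$$

*Proof.* Let $z$ be a unit vector and $z'=(D_n+T)^{-1}z$, so that $\|(I+T)z'\|\le C$. By (2.4) and (2.6),
$$
\langle y^n,z\rangle=2\langle u^l,T\Psi_{l,n}z'\rangle\qquad(k\le l\le n).
$$
Taking $l=k$ and using (2.3) proves the first bound. It implies the second when $n-k\le1$. Otherwise take $l=k+\lfloor(n-k)/2\rfloor$. The right side is then at most $2\|u^l\|_T\|\Psi_{l,n}z'\|_T$, and (2.3) applies to both factors. ∎

## 3. Stability in the Graph Norm and the Damped Start

We begin with an inequality that requires no regularity. In Theorems 3.1 and 3.2, the matrices are numbered from $1$.

**Theorem 3.1.** *Let $T$ and $B$ be SPD, and let $0\le q_1\le\dots\le q_n<1$. Suppose that the symmetric matrices $D_j$ satisfy*
$$
\frac{1-q_j}{1+q_j}B\le D_j\le\frac{1+q_j}{1-q_j}B,
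$$
*and let $u^j=(D_j+T)^{-1}(D_j-T)u^{j-1}$. Then*
$$
(1-q_n^2)\|(B+T)u^n\|_{B^{-1}}^2+4n\|u^n\|_T^2\le(1-q_1^2)\prod_{j=1}^n\frac j{j-q_j^2}\;\|(B+T)u^0\|_{B^{-1}}^2.
$$

*Proof.* Substituting $B^{1/2}u$ for $u$ reduces the claim to $B=I$. By continuity we may assume $q_1>0$. Put $a^j=(I+T)u^j$ and $b^j=(I-T)u^j$, so that $\|a^j\|^2-\|b^j\|^2=4\|u^j\|_T^2$.

Fix $j$, and let $\sigma=q_j^2$, $w=u^{j-1}+u^j$ and $y=u^{j-1}-u^j$. Then
$$
Tw-y=a^j-b^{j-1},\qquad Tw+y=a^{j-1}-b^j.\tag{3.1}
$$
Since $Tw=D_jy$ and $\|(D_j-I)(D_j+I)^{-1}\|\le q_j$, it follows that
$$
\|a^j-b^{j-1}\|^2\le\sigma\|a^{j-1}-b^j\|^2.\tag{3.2}
$$
The two cross terms in (3.2) involve the same inner product, because
$$
\langle a^j,b^{j-1}\rangle=\langle(I-T^2)u^j,u^{j-1}\rangle=\langle a^{j-1},b^j\rangle.
$$
Expanding (3.2), we obtain
$$
\begin{aligned}
\|a^j\|^2+\|b^{j-1}\|^2-\sigma\|a^{j-1}\|^2-\sigma\|b^j\|^2&\le2(1-\sigma)\langle a^j,b^{j-1}\rangle\\
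&\le(1-\sigma)\Big(\frac{j-\sigma}j\|a^j\|^2+\frac j{j-\sigma}\|b^{j-1}\|^2\Big).
\end{aligned}
$$
Collecting terms and multiplying by $j/\sigma$ gives
$$
(j+1-\sigma)\|a^j\|^2-j\|b^j\|^2\le\frac j{j-\sigma}\Big((j-\sigma)\|a^{j-1}\|^2-(j-1)\|b^{j-1}\|^2\Big).
$$
Define $V_j=(1-q_j^2)\|a^j\|^2+4j\|u^j\|_T^2$, with $q_0=q_1$. The left side equals $V_j$. The bracket equals $(1-q_j^2)\|a^{j-1}\|^2+4(j-1)\|u^{j-1}\|_T^2$, which is at most $V_{j-1}$. Iterating completes the proof. ∎

For constant $q_j=q$, the product is
$$
\pi_n=\prod_{j=1}^n\frac j{j-q^2}\sim\Gamma(1-q^2)\,n^{q^2}.
$$
It is attained up to a factor independent of $n$.

**Theorem 3.2.** *For every $q\in(0,1)$ and $n\ge1$, there are SPD matrices $T,D_1,\dots,D_n$ satisfying the hypotheses of Theorem 3.1 with $B=I$ and $q_j=q$, and a vector $u^0\ne0$, such that*
$$
4\|u^n\|^2\ge\|(I+T)u^n\|^2\ge(1-q^2)^2\,\pi_n\,\|(I+T)u^0\|^2.
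$$

*Proof.* Let $\sigma=q^2$. The probability density proportional to $\tau^{-\sigma}(1-\tau)^{\sigma-1}$ on $(0,1)$ has moments $\mu_0=1$ and $\mu_j=1/\pi_j$. Its Gauss rule with $n+1$ nodes $\tau_l\in(0,1)$ and weights $p_l>0$ reproduces $\mu_0,\dots,\mu_{n+1}$. Put
$$
X=\operatorname{diag}(\sqrt{\tau_l}),\qquad T=(I-X)(I+X)^{-1},\qquad a^0=(\sqrt{p_l})_l.
$$
Then $0<T<I$ and $\|X^ja^0\|^2=\mu_j$ for $j\le n+1$. Let $s_j=\mu_j/\mu_{j+1}=(j+1)/(j+1-\sigma)$, and define
$$
a^j=s_jXa^{j-1},\qquad u^j=(I+T)^{-1}a^j,\qquad b^j=(I-T)u^j=Xa^j.
$$
Since $a^{j-1}$ is a multiple of $X^{j-1}a^0$,
$$
\frac{\|a^j-b^{j-1}\|^2}{\|a^{j-1}-b^j\|^2}=\frac{(s_j-1)^2\mu_j}{\mu_{j-1}-2s_j\mu_j+s_j^2\mu_{j+1}}=\frac{(s_j-1)^2}{s_{j-1}-s_j}=\sigma\,\frac{j-\sigma}{j+1-\sigma}\le q^2.
$$
Hence a multiple $Z_j$ of a Householder reflection, with $\|Z_j\|\le q$, maps $a^{j-1}-b^j$ to $a^j-b^{j-1}$. The matrix $D_j=(I+Z_j)(I-Z_j)^{-1}$ has the required bounds. By (3.1), it satisfies $Tw=D_jy$, which is the CN step.

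Finally, $\|a^0\|=1$ and $\|a^n\|^2=(\mu_1/\mu_{n+1})^2\mu_n\ge\mu_1^2/\mu_n=(1-\sigma)^2\pi_n$. The first inequality of the theorem follows from $T<I$. ∎

From now on, let
$$
q=\frac{\sqrt{\hat r}-\sqrt{\check r}}{\sqrt{\hat r}+\sqrt{\check r}},\qquad\varpi=\max_m\|D_{m+1}-D_m\|.
$$

**Corollary 3.1 (SPD).** *We have*

*(i) $\mathcal R_p\le Cp^{q^2/2}$;*

*(ii) $\mathcal R_p^2\le C(1+p\varpi)$;*

*(iii) $\mathcal R_M\le C$ if $\|D_m-D_{m'}\|\le\omega(|m-m'|\Delta t)$ for a nondecreasing function $\omega$ satisfying the square-Dini condition $\int_0^1\omega(t)^2\,dt/t<\infty$. Here $C$ also depends on this integral.*

*Proof.* If $\check rI\le B\le\hat rI$, the norms $\|(B+T)v\|_{B^{-1}}$ and $\|(I+T)v\|$ are comparable. Part (i) is therefore Theorem 3.1 with $B=\sqrt{\check r\hat r}\,I$ and $q_j=q$.

For the other parts, consider at most $p$ consecutive matrices $D_m$, read in either order. Let $B$ be the first of them, and let $\omega_j$ be the largest distance from $B$ among the first $j$. The hypothesis of Theorem 3.1 holds with
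$$
q_j=\frac{\omega_j}{2\check r+\omega_j}\le\frac{\hat r-\check r}{\hat r+\check r}<1.
$$
Since $j/(j-q_j^2)\le\exp(q_j^2/(j-1))$ for $j\ge2$, the inequality (2.3) holds for this product with squared constant
$$
C\exp\Big(\sum_{j\ge1}\frac{q_{j+1}^2}j\Big),
$$
where the sum has fewer than $p$ terms. In (ii), $q_{j+1}\le\min\{1,Cj\varpi\}$, so the sum is at most $C+\log(1+p\varpi)$. In (iii), $q_{j+1}\le C\omega(j\Delta t)$, so the sum is at most $C\int_0^1\omega^2\,dt/t$. ∎

We next turn to regularity in space.

**Lemma 3.1.** *Let $r\in\mathcal C(0,\nu)$ with $0<\nu\le1$, let $D=D_m$, and let $\Lambda>0$. Then*
$$
\|[D,\Lambda(\Lambda I+A)^{-1}]\|\le C\Lambda^{-\nu/2}.\tag{3.3}
$$
*If $\nu<1$, then for both $E=D$ and $E=D^{-1}$,*
$$
\langle EAv,v\rangle\ge c\|v\|_A^2-C\Lambda^{1-\nu}\|v\|^2-C\Lambda^{-\nu/2}\|Av\|\|v\|.\tag{3.4}
$$

*Proof.* Put $\gamma_i=\nu\alpha_i/2<1$ and $\ell_i=\Lambda^{-1/\alpha_i}$. Extend $r(\cdot,t_{m+1/2})$ to $\mathbb R^d$ by composing it with the projection onto $\bar\Omega$. Let $b(\boldsymbol x)$ be its average over $\boldsymbol x+\prod_i[0,\ell_i]$. We use the same letter for a function and for the diagonal matrix of its grid values. Then $\check r\le b\le\hat r$ and $\|D-b\|\le C\Lambda^{-\nu/2}$. Moreover,
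$$
\delta_{ik}:=\sup_{\boldsymbol x}|b(\boldsymbol x+kh_ie_i)-b(\boldsymbol x)|\le L\min\{|kh_i|^{\gamma_i},\ \ell_i^{\gamma_i-1}|kh_i|\}.
$$
Call $(i,k)$ *near* if $0<|k|h_i\le\ell_i$, and *far* if $|k|h_i>\ell_i$. Summing powers of $|k|$ gives
$$
\sum_{\rm near}c_{ik}\delta_{ik}^2\le C\Lambda^{1-\nu},\qquad\sum_{\rm far}c_{ik}\delta_{ik}\le C\Lambda^{1-\nu/2},\qquad\sum_{\rm far}c_{ik}\delta_{ik}^2\le C\Lambda^{1-\nu}\ \text{ if }\nu<1.\tag{3.5}
$$

Consider
$$
\langle[A,b]v,z\rangle=\sum_{J,J'}A_{JJ'}(b_{J'}-b_J)v_{J'}z_J.
$$
The far pairs contribute at most $C\Lambda^{1-\nu/2}\|v\|\|z\|$. By antisymmetry, the near pairs contribute
$$
\frac12\sum_{\rm near}A_{JJ'}(b_{J'}-b_J)\big((v_{J'}-v_J)z_J-v_J(z_{J'}-z_J)\big).
$$
By the Cauchy–Schwarz inequality, this is at most $C\Lambda^{(1-\nu)/2}([v]\|z\|+\|v\|[z])$ in modulus. With $H=\Lambda I+A$, Lemma 2.1 now gives
$$
|\langle[A,b]v,z\rangle|\le C\Lambda^{-\nu/2}\|v\|_H\|z\|_H.
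$$
Since $[b,\Lambda H^{-1}]=\Lambda H^{-1}[A,b]H^{-1}$ and $\|H^{-1}\|\le1/\Lambda$, we obtain (3.3) for $b$. Replacing $b$ by $D$ changes the commutator by at most $2\|D-b\|$.

Now let $\nu<1$ and $g=b^{1/2}$. The increments of $g$ and $1/g$ are at most $C\delta_{ik}$. The discrete form of the localization identity [11] and (3.5) give
$$
\langle bAv,v\rangle=\|gv\|_A^2+\frac12\sum_{J,J'}A_{JJ'}(g_J-g_{J'})^2v_Jv_{J'}\ge\|gv\|_A^2-C\Lambda^{1-\nu}\|v\|^2.
$$
The product rule for differences, applied to $v=g^{-1}(gv)$, gives $[v]^2\le C[gv]^2+C\Lambda^{1-\nu}\|v\|^2$. Together with Lemma 2.1 and the bound on $\|D-b\|$, these estimates prove (3.4) for $E=D$. The same argument applies to $1/r$. ∎

**Theorem 3.3.** *If $r\in\mathcal C(0,\nu)$ with $\nu>0$, then $\mathcal R_M\le C$.*

*Proof.* Since $\Omega$ is bounded, we may decrease $\nu$ and assume $\nu<1$. Take consecutive matrices in either order, renumber them from $0$, and let $u^m$ solve (2.1) with $f=0$. Put $F_m=\|u^m\|^2+\|Tu^m\|^2$, which is comparable to $\|(I+T)u^m\|^2$. We omit the index on $w$ and $y$. By (2.5) and $y=2u^m-w$, the norms of $w$, $y$ and $Ty$ are at most $CF_m^{1/2}$. By (2.4),
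$$
F_{m+1}-F_m=-\langle D_m^{-1}Tw,w\rangle-\langle D_mTy,y\rangle.
$$
Apply (3.4), multiplied by $\Delta t/2$, with $\Lambda=1/t$ and $t=(m+1)\Delta t$. Since $\|Tw\|\le\hat r\|y\|$,
$$
F_{m+1}-F_m\le-c\big(\|w\|_T^2+\|y\|_T^2\big)+\frac{Ct^\nu}{m+1}F_m+Ct^{\nu/2}\|y\|F_m^{1/2}.
$$
On the other hand, (2.7) and the parallelogram law give
$$
(m+1)\|u^{m+1}\|_T^2-m\|u^m\|_T^2=\tfrac14\big(\|w\|_T^2+\|y\|_T^2\big)-\big(m+\tfrac12\big)\|y\|_{D_m}^2.
$$
Let $V_m=F_m+4cm\|u^m\|_T^2$, a time-weighted energy in the spirit of [7]. Add $4c$ times the last identity to the preceding inequality. Young's inequality absorbs the term containing $\|y\|F_m^{1/2}$, and we obtain
$$
V_{m+1}\le\Big(1+\frac{Ct^\nu}{m+1}\Big)V_m.
$$
Since $\sum_{j=1}^M(j\Delta t)^\nu/j\le1/\nu$, it follows that $V_n\le CV_0$. This is (2.3). ∎

**Corollary 3.2 (Damped start).** *Let $f=0$. Replace the first step of (2.1) by two backward Euler steps of length $\Delta t/2$, that is,*
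$$
u^1=\big((D_0+T)^{-1}D_0\big)^2u^0.
$$
*Then $\|u^n\|\le Cn^{q^2/2}\|u^0\|$ for $1\le n\le M$ and every coefficient with $\check r\le r\le\hat r$. If $r$ is also square-Dini continuous in $t$ uniformly in $\boldsymbol x$, or Hölder continuous in $\boldsymbol x$ uniformly in $t$, then $\|u^n\|\le C\|u^0\|$ on all meshes, with $C$ depending on the modulus of continuity.*

*Proof.* By (2.5), $\|(I+T)u^1\|\le C\|u^0\|$. Apply Corollary 3.1 and Theorem 3.3. ∎

**Remark 1.** This is Rannacher's starting procedure [8]. It uses the same matrix $D_0+T$ as CN, so the preconditioner of [1] applies unchanged.

## 4. Sharp Stability in the Discrete $L^2$-Norm

We first prove upper bounds from regularity in time and in space.

**Theorem 4.1 (SPD).** *For $1\le p\le M$, we have $\mathcal S_p\le C(1+p\varpi)$.*

*Proof.* After a shift of indices, it suffices to bound $u^n=\Phi_{n,0}u^0$ for $1\le n\le p$. Since $w^{m+1}-w^m=-(y^m+y^{m+1})$, (2.4) shows that $w$ itself solves a CN scheme:
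$$
D_m(w^{m+1}-w^m)+T(w^{m+1}+w^m)=(D_{m+1}-D_m)y^{m+1},\qquad 0\le m\le n-2.
$$
By Lemma 2.2,
$$
\|w^{n-1}-\Phi_{n-1,0}w^0\|\le C\sqrt n\,\varpi\Big(\sum_{m<n}\|y^m\|^2\Big)^{1/2}\le Cn\varpi\|u^0\|.
$$
By (2.3) and (2.5), $\|\Phi_{n-1,0}w^0\|\le C\mathcal R_p\|u^0\|$. Lemma 2.3 gives the same bound for $y^{n-1}$. As $u^n=\frac12(w^{n-1}-y^{n-1})$, we conclude that $\mathcal S_p\le C(\mathcal R_p+p\varpi)$. Corollary 3.1(ii) completes the proof. ∎

**Remark 2.** The classical argument uses $\|G_mv\|_{D_m}\le\|v\|_{D_m}$ and changes the norm at each step. It gives $\mathcal S_p\le(\hat r/\check r)^{1/2}\exp(p\varpi/2\check r)$.

**Theorem 4.2.** *If $r\in\mathcal C(0,\nu)$ with $0<\nu\le1$, then*
$$
\mathcal S_p\le C\big(1+p(\Delta t/p)^{\nu/2}\big),\qquad1\le p\le M.
$$

*Proof.* By Theorem 3.3, $\mathcal R_M\le C$. After a shift of indices, let $\Phi=\Phi_{n,0}$ with $1\le n\le p$. Let $Q$, $Q_0$ and $Q_j$ $(j\ge1)$ be the spectral projectors of $T$ for $(0,1]$, $(0,2)$ and $[2^j,2^{j+1})$, respectively. Then
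$$
\Phi=\Phi Q_0+(I-Q)\Phi(I-Q_0)+\sum_{j\ge1}X_j,\qquad X_j=Q\Phi Q_j.
$$
By (2.3), $\|\Phi Q_0\|\le3\mathcal R_M$. By (2.6) and transposition,
$$
\|(I-Q)\Phi\|\le2\|(I+T)^{-1}T\Phi\|=2\|T\Psi_{0,n}(I+T)^{-1}\|\le2\mathcal R_M.
$$
It remains to bound the transfer $X_j$ from stiff to non-stiff modes.

Let $R=2^j(2^jI+T)^{-1}$. This equals $\Lambda(\Lambda I+A)^{-1}$ with $\Lambda=2^{j+1}/\Delta t$. On the range of $Q$ we have $R\ge\frac23$, and on the range of $Q_j$ we have $0\le R\le\frac12$. The usual spectral gap argument [12] gives
$$
\tfrac16\|X_j\|\le\|RX_j-X_jR\|\le\|[R,\Phi]Q_j\|.
$$
Let $u^m=\Phi_{m,0}u^0$, where $u^0$ is a unit vector in the range of $Q_j$. Then $Ru^m$ solves (2.1) with right-hand side $[R,D_m]y^m$. Hence
$$
[R,\Phi]u^0=\sum_{m<n}\Phi_{n,m+1}(D_m+T)^{-1}[R,D_m]y^m.
$$
The three factors in each term are bounded as follows:

- $\|\Phi_{n,m+1}(D_m+T)^{-1}\|\le C$, by (2.3) and (2.5);
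- $\|[R,D_m]\|\le C(\Delta t/2^j)^{\nu/2}$, by (3.3);
- $\|y^m\|\le C\min\{1,2^j/(m+1)\}$, by Lemma 2.3.

Put $\kappa_j=2^j/p$. Using $\min\{1,s\}\le s^{3/4}$, we get $\sum_{m<p}\min\{1,2^j/(m+1)\}\le4p\min\{1,\kappa_j^{3/4}\}$. Therefore
$$
\|X_j\|\le Cp(\Delta t/p)^{\nu/2}\,\kappa_j^{-\nu/2}\min\{1,\kappa_j^{3/4}\}.
$$
Since $0<\nu/2\le\frac12$, the sum over $j$ of the last two factors is bounded independently of $p$. ∎

The next lemma shows that only intervals of about $1+\|T\|$ steps matter.

**Lemma 4.1 (SPD).** *Suppose that $\mathcal R_M\le C_0$. There is a constant $C_1=C_1(C_0,\check r,\hat r)$ such that $\mathcal S\le C_1\mathcal S_p$ for $p=\min\{M,\lceil C_1(1+\|T\|)\rceil\}$.*

*Proof.* Let $n-k>p$, $l=k+p$ and $u^m=\Phi_{m,k}u^k$ with $\|u^k\|=1$. If $C_1$ is large, Lemma 2.3 gives
$$
\|y^l\|\le\frac{CC_0^2(1+\|T\|)}{p+1}\le1.
$$
By (2.5), $\|(I+T)w^l\|\le C\mathcal S_p$. Since $u^l=\frac12(w^l+y^l)$,
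$$
\|u^n\|\le\tfrac12\|\Phi_{n,l}w^l\|+\tfrac12\|\Phi_{n,l}y^l\|\le CC_0\mathcal S_p+\tfrac12\mathcal S.
$$
Thus $\mathcal S\le\max\{\mathcal S_p,\ CC_0\mathcal S_p+\frac12\mathcal S\}$, and the claim follows. ∎

We now construct the resonance. Let $r_0=(\check r+\hat r)/2$. Choose a direction $i$ with $\Delta t\,h_i^{-\alpha_i}=\rho$, and let $\xi=(N/\Delta t)^{1/\alpha_i}$. Note that $\xi h_i\le1$. For an integer $n\ge2$, an amplitude $\epsilon>0$ and a phase $\varphi$, define
$$
\zeta(\boldsymbol x,t)=\epsilon\,\mathbf 1_{[\Delta t,\,n\Delta t]}(t)\,\sin\frac{\pi t}{\Delta t}\,\cos(\xi x_i-\varphi).\tag{4.1}
$$
This function is continuous, because the sine vanishes at both ends of the time interval.

**Lemma 4.2.** *There is $c_0\in(0,\frac12]$ with the following property. If $2\le n\le c_0N$ and $0<\epsilon\le c_0$, then there is $\varphi\in\{0,\pi/2\}$ such that*
$$
\|\Phi_{n,0}\|\ge\frac{\epsilon n}{46}-1
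$$
*for every coefficient that equals $r_0(1+\zeta)$ at the times $t_{1/2},\dots,t_{n-1/2}$.*

*Proof.* Dividing the scheme by $r_0$, we may assume $r_0=1$. Let $\phi$ be a unit eigenvector of $T$ for its smallest eigenvalue $\lambda$. By Lemma 2.1, $\lambda\le C\Delta t$. Let $P$ be the spectral projector of $T$ for $[n,\infty)$.

*Choice of the initial value.* Let $v$ be a complex unit vector in the range of $I-P$, so that $\|v\|_T^2\le n$. Multiplication by $e^{\mathrm i\xi x_i}$ shifts the Fourier variable $\theta_i$ by $\xi h_i$. Every $\theta_i$ is at distance at least $\xi h_i/2$, modulo $2\pi$, from $0$ or from $\xi h_i$. Split the Parseval integral accordingly. Using (2.2) and $\Delta t\,\xi^{\alpha_i}=N$, we obtain
$$
|\langle e^{\mathrm i\xi x_i}\phi,v\rangle|\le CN^{-1/2}\big(\|v\|_T+\|\phi\|_T\big)\le C\sqrt{n/N}\le\tfrac12
$$
if $c_0$ is small. Thus $\|P(e^{\mathrm i\xi x_i}\phi)\|^2\ge\frac34$. Since $P$ is real, one of the two phases has the property that
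$$
W=\operatorname{diag}\big(\cos(\xi x_i-\varphi)\big),\qquad g=PW\phi
$$
satisfy $\|g\|\ge\frac12$. With this phase, $D_0=I$ and $D_m=I+(-1)^m\epsilon W$ for $1\le m<n$.

*The resonant source.* Let $G=(I+T)^{-1}(I-T)$ and $z^m=\Phi_{m,0}g-G^mg$. Then $z^0=0$, and $z$ solves (2.1) with $f^0=0$ and
$$
f^m=(D_m-I)(G^m-G^{m+1})g=2\epsilon\,W\,T(I+T)^{-1}(-G)^mg,\qquad1\le m<n.
$$
In particular, $\|f^m\|\le2\epsilon\|g\|$. On the range of $P$, for $m<n$,
$$
T(I+T)^{-1}(-G)^m\ge\frac n{n+1}\Big(\frac{n-1}{n+1}\Big)^{n-1}\ge\frac2{3e^2}.
$$
Since $PW\phi=g$, it follows that
$$
\sum_{m<n}\langle f^m,\phi\rangle\ge\frac{4\epsilon(n-1)}{3e^2}\|g\|^2\ge\frac{\epsilon n}{23}\|g\|.
$$

*The remainder.* As $D_m\ge\frac12I$, Lemma 2.2(i) bounds both $\sum_{m<n}\|z^{m+1}-z^m\|$ and $\max_{m\le n}\|z^m\|$ by $4\epsilon n\|g\|$. Take the inner product of the equation for $z$ with $\phi$, and sum over $m<n$:
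$$
\begin{aligned}
\langle z^n,\phi\rangle&=\sum_m\langle f^m,\phi\rangle-\sum_m\langle(D_m-I)(z^{m+1}-z^m),\phi\rangle-\lambda\sum_m\langle z^{m+1}+z^m,\phi\rangle\\
&\ge\epsilon n\|g\|\Big(\frac1{23}-4\epsilon-8\lambda n\Big).
\end{aligned}
$$
Here $\lambda n\le Cn\Delta t\le Cc_0$, because $N\le M$. For small $c_0$, the bracket is at least $1/46$. Since $\|G^ng\|\le\|g\|$, the lemma follows. ∎

We can now state the main result, with $\mathcal E$ defined in (1.3).

**Theorem 4.3 (Sharp stability constant).** *Let $\beta,\nu\in[0,1]$. On every mesh,*
$$
\sup_{r\in\mathcal C(\beta,\nu)}\mathcal S\ge c\,(1+\mathcal E).
$$
*If $\max\{\beta,\nu\}>0$ or $\rho\ge M$, then also*
$$
\sup_{r\in\mathcal C(\beta,\nu)}\mathcal S\le C\,(1+\mathcal E).
$$
*In particular, for all $\beta,\nu\in[0,1]$, the supremum of $\mathcal S$ over the class and over all spatial grids is comparable to $\Delta t^{\max\{\beta,\nu\}-1}$.*

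*Proof.* We begin with the upper bound. If $\max\{\beta,\nu\}>0$, then $\mathcal R_M\le C$ by Corollary 3.1(iii) or Theorem 3.3. Lemmas 2.1 and 4.1 give $\mathcal S\le C\mathcal S_p$ for some $p\le C\max\{1,N\}$. If $\rho\ge M$, the same holds with $p=M=N$.

For $N\le1$, Theorem 4.1 gives $\mathcal S\le C$. For $N>1$, it gives $\mathcal S\le C(1+N\Delta t^\beta)$, because $\varpi\le C\Delta t^\beta$. This is the claim when $\nu=0$. When $\nu>0$, Theorem 4.2 gives in addition $\mathcal S\le C(1+N(\Delta t/N)^{\nu/2})$.

For the lower bound, note that $\mathcal S\ge1$ and $\mathcal E\le N$. We may therefore assume $c_0N\ge2$. In (4.1), take $n=\lfloor c_0N\rfloor$ and $\epsilon=\kappa\mathcal E/N$ with a constant $\kappa>0$. Then $|\zeta|\le\kappa$, and
$$
\begin{aligned}
|\zeta(\boldsymbol x,t)-\zeta(\boldsymbol x,t')|&\le\pi\epsilon\,(|t-t'|/\Delta t)^\beta\le\pi\kappa|t-t'|^\beta,\\
|\zeta(\boldsymbol x,t)-\zeta(\boldsymbol x',t)|&\le2\epsilon\,(\xi|x_i-x_i'|)^{\nu\alpha_i/2}\le2\kappa|x_i-x_i'|^{\nu\alpha_i/2}.
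\end{aligned}\tag{4.2}
$$
For small $\kappa$, the function $r_0(1+\zeta)$ belongs to $\mathcal C(\beta,\nu)$, and Lemma 4.2 gives $\mathcal S\ge c\mathcal E-1$. Together with $\mathcal S\ge1$, this proves the lower bound.

For the last statement, $\mathcal E$ is increasing in $N$ and equals $M^{1-\max\{\beta,\nu\}}$ at $N=M$. When $\beta=\nu=0$, the upper bound $CM$ on all meshes follows from Theorem 4.1. ∎

The coefficient in this proof depends on the mesh. The next theorem removes that dependence.

**Theorem 4.4 (Instability for a fixed coefficient).** *Let $\beta,\nu\in[0,1]$, and suppose that $\mathcal E$ is unbounded along a sequence of meshes. Then there are a continuous coefficient $r\in\mathcal C(\beta,\nu)$ and a subsequence along which $\mathcal E\to\infty$ and*
$$
\max_{n\le M}\|\Phi_{n,0}\|\ge\frac{c\,\mathcal E}{(\log\mathcal E)^2}.
$$

*Proof.* Index the meshes by $k$. We may assume $\mathcal E_k\to\infty$. Put $\kappa_k=1/\log\mathcal E_k$. Let $\zeta_k$ be the function (4.1) on mesh $k$, with $n=\lfloor\kappa_kN_k\rfloor$, $\epsilon=\kappa_k\mathcal E_k/N_k$, and the phase from Lemma 4.2. The lemma applies for large $k$, since $N_k\ge\mathcal E_k$.

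The function $\zeta_k$ vanishes unless $\Delta t_k\le t\le\kappa_k$. Pass to a subsequence such that $\kappa_1$ is small and $\kappa_{k+1}<\Delta t_k/2$. These time intervals are then disjoint. Define
$$
r=r_0\Big(1+\sum_k\zeta_k\Big).
$$
The series converges uniformly, so $r$ is continuous. At most two terms contribute to any increment of $r$, so (4.2) shows that $r\in\mathcal C(\beta,\nu)$.

For $\Delta t_k/2\le t\le\kappa_k$, all terms other than $\zeta_k$ vanish. Hence Lemma 4.2 applies on mesh $k$, and gives $\|\Phi_{n,0}\|\ge c\kappa_k^2\mathcal E_k-1$. ∎

**Corollary 4.1 (Unconditional stability).** *Let $\beta,\gamma_1,\dots,\gamma_d\in[0,1]$. The CN-4FCD scheme is unconditionally $L^2$-stable for every $r$ with $\check r\le r\le\hat r$ that is uniformly $\beta$-Hölder in $t$ and $\gamma_i$-Hölder in $x_i$ if and only if*
$$
\beta=1\qquad\text{or}\qquad\gamma_i\ge\frac{\alpha_i}2\quad\text{for all }i.
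$$

*Proof.* Sufficiency is Theorem 4.3 for $\mathcal C(1,0)$ and $\mathcal C(0,1)$. Conversely, suppose that $\beta<1$ and $\nu:=2\gamma_i/\alpha_i<1$ for some $i$. Take meshes with $\Delta t\to0$, $h_i^{\alpha_i}\le\Delta t^2$ and $h_l^{\alpha_l}>h_i^{\alpha_i}$ for $l\ne i$. Then $\mathcal E=M^{1-\max\{\beta,\nu\}}\to\infty$. The coefficient in Theorem 4.4 depends only on $x_i$ and $t$, so it has all the required regularity. ∎

**Remark 3.** The numbers $\hat r-\check r$ and $L$ may be arbitrarily small, so the unstable coefficient can be arbitrarily close to a constant. By (2.7), Theorem 2.1 of [1] does hold in the norm $\|\cdot\|_T$ for all bounded coefficients. Errors that enter through the right-hand side, such as truncation errors and residuals of an iterative solver, are controlled by Lemma 2.2(i). The instability concerns $L^2$ perturbations of the solution vector itself.

## 5. Examples

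The following examples are analytical.

**Example 5.1 (The resonance in two unknowns).** Let $0<\epsilon<1$ and
$$
T=\begin{pmatrix}\lambda^{-1}&0\\0&\lambda\end{pmatrix},\qquad D_m=\begin{pmatrix}1&(-1)^m\epsilon\\(-1)^m\epsilon&1\end{pmatrix}.
$$
For each finite $\lambda>0$, every $G_m$ has spectral radius below one. As $\lambda\to\infty$,
$$
G_m\to\begin{pmatrix}1&2(-1)^m\epsilon\\0&-1\end{pmatrix},\qquad\Phi_{n,0}\begin{pmatrix}0\\1\end{pmatrix}\to\begin{pmatrix}2\epsilon n\\(-1)^n\end{pmatrix}.
$$
This is the linear growth in Theorem 4.1.

**Example 5.2 (Common refinement paths).** Let $\alpha_i=\alpha$ and $h_i=h$ for all $i$. Put $\gamma=\nu\alpha/2$, and assume $\max\{\beta,\gamma\}>0$. If $\Delta t$ is comparable to $h^s$ with $s\ge\alpha/2$, Theorem 4.3 shows that the worst stability constant is comparable to
$$
1+h^{\,s-\alpha+\max\{s\beta,\gamma\}}.
$$

For $s=1$, the whole class is stable if and only if $\max\{\beta,\gamma\}\ge\alpha-1$. For instance, $\alpha=1.9$ and $\beta=\gamma=\frac12$ give growth of order $h^{-0.4}$.

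For $s\ge\alpha$, every such class is stable. This includes the choice $s=2$, which balances the two terms of the error estimate in [1]. The instability of Hölder coefficients is therefore caused by large time steps, and not by the spatial discretization.

The coefficients in the two numerical examples of [1] are smooth. Corollary 4.1 proves unconditional $L^2$-stability for both.

## 6. Conclusions

For the CN-4FCD scheme, a spectral radius below one at every step does not imply $L^2$-stability. On the Hölder scale, unconditional stability for a whole class of coefficients holds exactly under Lipschitz continuity in time or $\alpha_i/2$-Hölder continuity in every $x_i$. For the classes $\mathcal C(\beta,\nu)$ with a positive exponent, the worst stability constant on each mesh is comparable to $1+\mathcal E$. In these classes, a damped first step restores stability with respect to the initial data.

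Two questions remain open for coefficients with no regularity. Our upper and lower bounds for $\mathcal S$ are shown to match only when $\rho\ge M$. Also, the exponent $q^2/2$ is proved optimal for general SPD matrices, and we do not know whether it is attained by diagonal $D_m$ together with the 4FCD matrix.
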